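# End-to-End Learning From a Colluding Crowd: Identifiability, Minimax Rates, and Volume Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end (E2E) crowdsourcing learns a classifier together with the annotators' confusion matrices. Its guarantees for dependent annotators rest on extra structure, such as anchor items, class specialists, or a sufficiently scattered condition. This work determines what can be learned without such structure. An unknown set of $h$ out of $M$ annotators errs independently, at most $b$ annotators make feature-dependent errors, and all others may collude. Each item receives $r$ labels. First, we show that the ground truth can be learned when $r\ge2$ and the honest annotators outnumber the feature-aware ones, *however many colluders there are*. With an honest minority and $b$ at most a fixed fraction of $h$, the unavoidable error has order $h^{-r/2}$, except at $r=3$, where it has order $h^{-3/2}\sqrt{\log h}$. It vanishes exactly when $2h\ge M+2$. Second, we obtain the finite-sample minimax rate. Third, we give a volume-maximization estimator that runs in polynomial time given a list of candidate predictors, and is minimax optimal with two labels per item.

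## 1 Introduction

Most large training sets are labeled by crowds of people or machines. The labels are noisy, and each item is seen by only a few annotators. The errors are also often dependent. Workers copy one another or consult the same tool, and language models share their mistakes (Kohli, 2026).

Classical methods integrate the labels first and train a classifier afterwards (Dawid & Skene, 1979). E2E methods do both at once, typically by coupled cross-entropy minimization (CCEM) (Rodrigues & Pereira, 2018; Tanno et al., 2019). Ibrahim, Nguyen & Fu (2023) observed that CCEM can identify the ground-truth predictor (GTP) even if the annotators are dependent. They also showed that maximizing the volume spanned by the predictor's outputs weakens the conditions needed.

**Challenges.** CCEM tolerates dependence because it fits one annotator's response at a time. For the same reason, it needs geometric conditions: some class posteriors or confusion probabilities must be close to zero. These conditions fail if every item is ambiguous and every annotator is mediocre. Methods that use agreement between annotators avoid the geometry, but a colluding majority can agree on a false answer. Robust versions of them therefore assume an honest majority or some trusted labels. This leaves open whether features can take the place of those assumptions, and how many labels per item that would require.

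**Contributions.** We answer both questions.

- **Identifiability thresholds under collusion.** We find three regimes: constant ambiguity, ambiguity that decays polynomially in the number of honest annotators, and exact identifiability. In the middle regime the honest annotators may be an arbitrarily small fraction of the crowd. No geometric condition or trusted label is used.
- **Minimax rates.** For fixed fractions of honest and feature-aware annotators, we bound the error for general predictor classes. For unrestricted predictors on a finite feature space, a lower bound matches in the number of items, annotators and feature values.
- **Certified volume maximization.** We show that the volume criterion of Ibrahim et al. (2023) needs no geometric condition once it is paired with a semidefinite constraint on co-labeling statistics.

**Notation.** Sec. A of the supplementary material collects the notation.

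## 2 Background

An item has features $x$, an unknown class $y\in[K]$ with $K\ge 2$, and potential annotations $Y=(Y_1,\dots,Y_M)\in[K]^M$. The GTP is $f_k(x)=\Pr(y=k\mid x)$.

**Classic Approaches.** Dawid & Skene (1979) take the annotators to be independent given $y$, with confusion matrices $A_m(l,k)=\Pr(Y_m=l\mid y=k)$. In the one-coin version of this model, Kleindessner & Awasthi (2018) allow almost half of the crowd to collude, and Ma & Olshevsky (2020) treat sparse assignments. Steinhardt et al. (2016) allow a dishonest majority, but the learner must rate some items itself.

**E2E Crowdsourcing and Its Ambiguity.** E2E methods fit the relation
$$\mathbb E[e_{Y_m}\mid x]=A_mf(x).\tag{1}$$
It is unchanged if $(A_m,f)$ is replaced by $(A_mQ^{-1},Qf)$. Two approaches to dependent annotators are closest to this work.

- *CCEM and GeoCrowdNet* (Ibrahim et al., 2023). The finite-sample analysis assumes both near-anchor items and near-class specialists. The regularized criteria are analyzed in the limit, with a sufficiently scattered condition on the posteriors or on the confusion matrices.
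- *Max-MIG* (Cao et al., 2019). This method posits an unknown group of independent annotators and lets the others be dependent, as we do. Its guarantee is for infinite data and complete labeling. It also requires the group's labels to be a sufficient statistic for $y$.

**Other Related Works.** Independence of features and annotations given $y$ is the co-training assumption of Blum & Mitchell (1998). With informative features, two annotators *known* to be independent identify the model (Hui & Walter, 1980; see also Hanada & Futami, 2026). Theorem 1(c) below builds on that principle. Under unrestricted dependence, features give only partial identification (Henry et al., 2014). Chen et al. (2026) obtain bounds for dependent language-model annotators from external calibration.

## 3 Identifiability of E2E Crowdsourcing Under Collusion

A *model* $\theta$ is a joint law of $(x,y,Y)$, on a feature space with at least $K$ points. Fix integers $h\ge1$, $b\ge0$ and $r\ge1$ with $h+b\le M$ and $r\le M$.

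**Assumption 1 (Incomplete Labeling).** There are $N$ i.i.d. items. Each is sent to an independent, uniformly random set $S$ of $r$ annotators. The learner observes $(x,S,Y_S)$.

**Assumption 2 (Informative Features).** $\Gamma:=\mathbb E[f(x)f(x)^\top]\succeq\kappa I$.

**Assumption 3 (Honest Annotators).** There is an unknown set $H$ of $h$ annotators whose labels are independent given $y$, and whose confusion matrices have $\sigma_{\min}(A_m)\ge\gamma$.

**Assumption 4 (Feature-Aware Annotators).** There is an unknown set $B$, disjoint from $H$, with $|B|\le b$, such that the vector $(Y_m)_{m\notin B}$ is independent of $x$ given $y$.

Assumption 2 is a rank condition, which allows every $f(x)$ to be close to uniform. Annotators in $B$ may use the features, the class and all other labels in any way. Annotators outside $H\cup B$ are the *colluders*. They may coordinate and may see the class and the honest labels, but their errors do not depend on $x$.

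Let $\mathcal M(h,b)$ be the set of models satisfying Assumptions 2–4. We take $0<\gamma\le2/5$ and $0<\kappa\le1/(6K)$; these upper limits matter only for lower bounds. Constants $c,C>0$ depend only on $K,r,\gamma,\kappa$ unless stated otherwise.

For every annotator set $A_m=\mathbb E[e_{Y_m}f(x)^\top]\Gamma^{-1}$. For $m\notin B$, this is the confusion matrix. The error of an estimate is
$$\operatorname{err}(\widehat f,\widehat A;\theta)=\min_{\Pi}\Big\{\mathbb E\|\widehat f(x)-\Pi^\top f(x)\|_1+\frac1M\sum_{m=1}^M\|\widehat A_m-A_m\Pi\|_1\Big\},$$
where $\Pi$ ranges over permutation matrices. Write $\operatorname{err}(\theta';\theta)$ when the estimate consists of the parameters of $\theta'$.

The *ambiguity* $\operatorname{Amb}$ is the supremum of $\operatorname{err}(\theta';\theta)$ over pairs in $\mathcal M(h,b)$ that give the same law to $(x,S,Y_S)$. It measures what remains unknown with infinitely many items. Define
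$$\rho_r(d)=\begin{cases}d^{-3/2}\sqrt{\log(ed)},&r=3,\\ d^{-r/2},&r=2\text{ or }r\ge4.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–4, the following hold.*

*(a) If $r=1$ or $h\le b$, then $\operatorname{Amb}\ge c$.*

*(b) If $r\ge2$, $h>b$ and $2h\le M+1$, then*
$$c\,\rho_r(h)\le\operatorname{Amb}\le C\rho_r(h-b).$$

*(c) If $r\ge2$ and $2h\ge M+2$, then $\operatorname{Amb}=0$.*

The proof is in Sec. B. Three consequences stand out. First, the bounds in (b) do not involve $M$, and they match whenever $b/h$ is bounded away from one. Second, a second label per item reduces the ambiguity from a constant to order $1/h$. Each further label gains a factor $\sqrt h$, apart from the logarithm at $r=3$. Third, the lower bounds hold for any rule of choosing the $r$ annotators, since the models we construct agree on every set of $r$ annotators.

The upper bound comes from specialists that the crowd supplies collectively. A suitable weighted vote of $d$ honest annotators estimates $\mathbb I[y=k]$ to within about $d^{-1/2}$. Its $2j$th power is nonnegative, has mean at least one on class $k$, and has mean $O(d^{-j})$ on other classes. It therefore acts as a class specialist, and its mean can be estimated from $2j$ labels per item. For odd $r$, we also multiply the votes of two rival honest sets.

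**Remark 1 (Features are necessary).** Let $2h\le M$, and let $y,y'$ be independent and uniform. Suppose $h$ annotators report $y$ and the rest report $y'$. Either variable can serve as both the feature and the true class. This gives two models in $\mathcal M(h,0)$ with the same law of $Y$, whose confusion matrices differ by a constant. Thus no method that integrates labels without features can achieve (b), even with $r=M$.

We turn to finite samples. For a class $\mathcal F$ of predictors, such as a neural network class, let
$$\mathcal G=\{1,\ g_k,\ \operatorname{sign}(g_k-g'_l)\ :\ g,g'\in\mathcal F,\ k,l\in[K]\}.$$
Let $\mathfrak R_N$ be the Rademacher complexity of $\mathcal G$. From here on, fix $\alpha>\beta\ge0$ with $\alpha+\beta\le1$, and set $h=\lfloor\alpha M\rfloor$ and $b=\lfloor\beta M\rfloor$. In Theorems 2 and 3, constants may also depend on $\alpha,\beta$, and $M\ge C$.

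**Theorem 2.** *Let $r\ge2$. Put $\rho=\rho_r(M)$ if $\alpha\le1/2$, and $\rho=0$ otherwise.*

*(a) There is an estimator such that, for every $\theta\in\mathcal M(h,b)$ with $f\in\mathcal F$,*
$$\mathbb E\operatorname{err}\le C\big(\rho+\sqrt{M/N}+\mathfrak R_N\big).$$

*(b) If $x$ takes $V\ge K$ values and $f$ is unrestricted, then*
$$\inf_{\widehat f,\widehat A}\ \sup_{\theta\in\mathcal M(h,b)}\mathbb E\operatorname{err}\ \asymp\ \min\Big\{1,\ \rho+\sqrt{(M+V)/N}\Big\}.$$

The proof is in Sec. D. The lower bound $\sqrt{(M+V)/N}$ holds even when every annotator is honest. Hence $\rho$ is the entire price of collusion, up to constants. With $r=2$, for example, a colluding majority leaves the rate unchanged as long as $N\le M^3$.

## 4 Attaining Identifiability via Volume Maximization

The estimator in Theorem 2 searches over whole models. A simpler principle leads to an efficient one. Colluders can imitate an honest group that observes a false class. Since they do not see $x$, that class can only be a noisy copy of $y$, and noise shrinks $\det\mathbb E[ff^\top]$. We therefore maximize this determinant over the predictors that some group of $h$ annotators supports.

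Fix $j\ge1$ with $2j\le r$. Let $\mathcal F$ be a finite list containing some $\widetilde f$ with $\mathbb E\|\widetilde f-f\|_1\le\nu$, and put
$$\varepsilon=\nu+\sqrt{(M^j+\log|\mathcal F|)/N}.$$
Write $P_N$ for the average over items. From each item we extract i.i.d. uniform indices $\omega_1,\dots,\omega_r\in[M]$ whose labels are observed (Sec. A).

**Residuals.** Keep only those $g\in\mathcal F$ with $\widehat\Gamma_g:=P_N[gg^\top]\succeq(\kappa/2)I$. For each, compute
$$\widehat A^g_m=M\,P_N\big[\mathbb I[\omega_1=m]\,e_{Y_m}g^\top\big]\widehat\Gamma_g^{-1}.$$
Round it to the nearest point $\bar A_m$ of an $\varepsilon$-grid of column-stochastic matrices with $\sigma_{\min}\ge\gamma/2$. For $\mathbf m\in[M]^{2j}$, let
$$U_{k,\mathbf m}(Y)=\prod_{i=1}^{2j}\bar A_{m_i}^{-1}(k,Y_{m_i}).$$
Let $p_{kl}(\mathbf m)$ be its mean when the $Y_m$ are independent with laws $\bar A_m(:,l)$. For $\phi\in\mathcal G$, define
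$$R^g_{k,\phi}(\mathbf m)=P_N\big[\mathbb I[\omega_{1:2j}=\mathbf m]\,\phi\,U_{k,\mathbf m}\big]-M^{-2j}\sum_lP_N[\phi g_l]\,p_{kl}(\mathbf m).$$
We view arrays on $[M]^{2j}$ as $M^j\times M^j$ matrices.

**Witnesses.** A *witness* is a positive semidefinite matrix $X=X_{2j}$ for which there are arrays $X_i$ on $[M]^i$, with $X_0=1$, such that for $1\le i\le 2j$,
$$0\le X_i(\mathbf m,m)\le X_{i-1}(\mathbf m),\qquad\sum_{m}X_i(\mathbf m,m)=h\,X_{i-1}(\mathbf m).\tag{2}$$
This relaxes the indicator of $H^{2j}$, in the spirit of the subset relaxations of Hopkins & Li (2018).

Let $\|R\|_G=\max\sum_{a,a'}R(a,a')\langle\xi_a,\xi'_{a'}\rangle$, where the maximum is over vectors of norm at most one. Using this norm to control sparse sampling noise follows Guédon & Vershynin (2016). With $\circ$ the entrywise product, the criterion is
$$\boxed{\ \underset{g\in\mathcal F,\ X\text{ a witness}}{\text{maximize}}\ \log\det\widehat\Gamma_g\quad\text{subject to}\quad\|X\circ R^g_{k,\phi}\|_G\le C_0\varepsilon\quad\forall k\in[K],\ \phi\in\mathcal G.\ }\tag{3}$$
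The objective is the GeoCrowdNet(F) regularizer of Ibrahim et al. (2023). For each $g$, the constraint is a semidefinite feasibility problem.

**Theorem 3.** *Suppose Assumptions 1–4 hold, $\varepsilon\le c$, and $C_0$ is a sufficiently large constant. With probability at least $1-e^{-M}$, problem (3) is feasible and every solution $\widehat g$ satisfies*
$$\operatorname{err}(\widehat g,\widehat A^{\widehat g};\theta)\le C\Big(M^{-j}+\nu+\sqrt{(M^j+\log|\mathcal F|)/N}\Big).$$
*For fixed $K$ and $j$, an estimate with this guarantee is computable in time polynomial in $N$, $M$ and $|\mathcal F|$.*

The proof is in Sec. E. For $r=2$, $\alpha\le1/2$ and fixed $V$, take $\mathcal F$ to be a grid of mesh $1/M$. Then (3) attains the minimax rate in polynomial time. For every even $r$, a grid of mesh $M^{-r/2}$ reaches the optimal floor $M^{-r/2}$ with polynomially many items.

**Remark 2 (Building the list).** On held-out items, use any supervised learner to regress $e_{Y_m}$ on $x$, separately for each $m$. Multiply each fit by the inverse of each matrix in a $\nu$-grid as above, and project onto the probability simplex. Suppose the fit has mean absolute error at most $\nu$ for one honest annotator. By (1), this list of size $O(M\nu^{-K^2})$ then contains an $O(\nu)$-approximation of $f$.

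**Remark 3 (Weak dependence).** For $j=1$, the honest annotators need not be independent. It suffices that the covariance matrix of $(e_{Y_m})_{m\in H}$, given each class, has spectral norm at most $L$, where $L\ge1$. Theorem 3 then holds with $L/M$ added to $\nu$; see Sec. E.

## 5 Conclusion

Features allow an honest minority to outweigh any number of colluders, provided it outnumbers the annotators whose errors depend on the features. We determined the identifiability thresholds, the value of each additional label, and the minimax rate. We also showed that volume maximization needs no geometric condition once it is constrained by co-labeling statistics. The results are theoretical, and their dependence on $K,r,\gamma,\kappa$ is not optimized. Whether the full minimax rate can be attained in polynomial time for $r\ge3$ remains open.

---

# Supplementary Material

## A Notation

The vector $e_k$ is the $k$th unit vector, and $\|\cdot\|_1$ sums absolute entries. The symbol $O(\cdot)$ applies entrywise and hides the same constants as $C$. We write $\mathbb E_k$ for expectation given $y=k$. Primes refer to a second model $\theta'$. Suprema and estimators are assumed measurable.

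Let $\Phi$ be the set of products of two members of $\mathcal G$. A *vote* is a function $v(Y)=M^{-1}\sum_mu(m,Y_m)$ with $|u|\le1$. The constant $1$ is a vote.

To obtain $\omega_1,\dots,\omega_r$, draw $r$ i.i.d. uniform indices and keep only their pattern of equalities. Replace the distinct values by distinct members of $S$, chosen uniformly at random. The resulting indices are i.i.d. uniform and independent of $(x,y,Y)$. Hence the observable statistic
$$T=\phi(x)\prod_{i=1}^ru_i(\omega_i,Y_{\omega_i}),\qquad\phi\in\Phi,\ |u_i|\le1,\tag{4}$$
has mean $\mathbb E[\phi\,v_1\cdots v_r]$, where $v_i$ is the vote defined by $u_i$.

Let $J_p$ be the $K\times K$ identity with its second column replaced by $(1-p,p,0,\dots,0)^\top$. For $p\in[1/2,1]$, the inverse of its leading $2\times2$ block has squared Frobenius norm at most $6$. Therefore
$$\sigma_{\min}(J_p)\ge1/\sqrt6>\gamma,\qquad J_pJ_p^\top/K\succeq\kappa I.\tag{5}$$

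## B Proof of Theorem 1

### B.1 Upper bounds

Define
$$\Delta(\theta,\theta')=\sup\big|\mathbb E[\phi\,v_1\cdots v_r]-\mathbb E'[\phi\,v_1\cdots v_r]\big|,$$
where the supremum is over $\phi\in\Phi$ and votes $v_1,\dots,v_r$.

**Proposition 1.** *Let $r\ge2$, and let $\theta,\theta'\in\mathcal M(h,b)$ have predictors in $\mathcal F$.*

*(i) If $d:=h-b\ge1$, then $\operatorname{err}(\theta';\theta)\le C\big(\rho_r(d)+(M/d)^r\Delta\big)$.*

*(ii) If $d:=2h-M\ge2$, then $\operatorname{err}(\theta';\theta)\le C(M/d)^r\Delta$.*

The proof is in Sec. C. Take $\mathcal F$ to contain all predictors. By (4), models with the same observation law have $\Delta=0$. This proves the upper bound in (b), and (c).

### B.2 Lower bounds

In each construction, $x$ is uniform on $[K]$. Under $\theta$ the class is $y=x$. Under $\theta'$ the class $y'$ is drawn from $J_{1-\tau}(:,x)$, with $\tau\le1/2$. Both models satisfy Assumption 2 by (5). Moreover,
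$$\operatorname{err}(\theta';\theta)\ge2\tau/K.\tag{6}$$
Indeed, the identity permutation incurs error $2\tau$ at $x=2$. Any other permutation moves some $k\ne2$, and incurs error $2$ at $x=k$.

**The case $r=1$.** Take $\tau=1/2$. Under $\theta$, all annotators are independent with confusion matrix $J_{1/2}$. Under $\theta'$, all report $y'$. Every annotator is honest in both models, and each pair $(x,Y_m)$ has the same law.

**The case $h\le b$.** Take $\tau=1/2$. Given $x$, let $h$ annotators draw their labels from $J_{1/2}(:,x)$, independently of each other and of $y'$. Let the other $M-h\ge h$ annotators report $y'$. With true class $y$, the first group is honest and $B$ is empty. With true class $y'$, the second group is honest and the first group is $B$. The law of $(x,Y)$ is the same in both models. This proves (a).

**The case $2h\le M+1$.** We use the following lemma, proved in Sec. F.

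**Lemma 1.** *Let $r\ge2$, and let $H,H'$ be sets of size $h$ with exactly one common element. There are $\tau\in[c\rho_r(h),1/4]$ and laws $\mu,\mu'$ on $\{\pm1\}^{H\cup H'}$ with these properties.*

1. *Under $\mu$, the coordinates in $H$ are independent and uniform.*
2. *Under $\mu'$, the coordinates in $H'$ are independent, and each equals $-1$ with probability at least $1/2$.*
3. *The laws $\mu$ and $(1-\tau)\mu'+\tau\delta_{\mathbf 1}$ agree on every set of at most $r$ coordinates. Here $\delta_{\mathbf 1}$ is the point mass at the all-ones vector.*

Choose such sets inside $[M]$, and let all other annotators always report $1$. Identify $+1$ with label $1$ and $-1$ with label $2$. In each model, the annotators in $H\cup H'$ report the true class whenever it is not $2$. When it is $2$, they follow $\mu$ under $\theta$ and $\mu'$ under $\theta'$.

Assumption 4 holds in both models with $B$ empty. By properties 1 and 2 and by (5), $H$ is honest under $\theta$ and $H'$ is honest under $\theta'$. Given $x\ne2$, the labels coincide. Given $x=2$, their laws are the two in property 3. The observation laws are therefore equal, and (6) gives the lower bound in (b). ∎

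## C Proof of Proposition 1

We need the following lemma, proved in Sec. G.

**Lemma 2.** *Let $0\le\eta\le c$. Suppose a $K\times K$ matrix $Q$ has entries at least $-\eta$ and column sums within $\eta$ of one. Then $|\det Q|\le1+C\eta$. If also $|\det Q|\ge1-\eta$, then $Q=\Pi+O(\eta)$ for a permutation matrix $\Pi$.*

Put $\delta=(M/d)^r\Delta$. By Assumption 2 the error is always $O(1)$. We may thus assume that $\delta\le c$ and, in case (i), that $d\ge C$.

In case (i), let $D=H\setminus B'$ and $D'=H'\setminus B$. In case (ii), let $D=D'=H\cap H'$. In both cases these sets have at least $d$ elements and avoid $B\cup B'$. Define
$$v_k=\frac1{|D|}\sum_{m\in D}A_m^{-1}(k,Y_m),\qquad v'_k=\frac1{|D'|}\sum_{m\in D'}(A'_m)^{-1}(k,Y_m).$$
The summands are bounded by $1/\gamma$, and $\mathbb E_iv_k=\mathbb I[i=k]$. Hoeffding's inequality gives, for each fixed $p$,
$$\Pr\big(|v_k-\mathbb I[i=k]|>t\mid y=i\big)\le2e^{-d\gamma^2t^2/2},\qquad\mathbb E_i\big|v_k-\mathbb I[i=k]\big|^p=O(d^{-p/2}).\tag{7}$$
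The same bounds hold for $v'_k$ under $\theta'$.

**Relating the two models.** Consider averages over $D$ or $D'$ of functions $u(m,Y_m)=O(1)$. A *test* is a linear combination of products of at most $r$ such averages, with coefficients of total size $O(1)$. Each average is $O(M/d)$ times a vote. A test involves no annotator in $B\cup B'$, so Assumption 4 applies to it in both models.

Put $a(\phi)=\mathbb E[\phi f]$ and $a'(\phi)=\mathbb E'[\phi f']$. For every test $q$ and every $\phi\in\Phi$,
$$\sum_ka_k(\phi)\,\mathbb E_kq=\sum_la'_l(\phi)\,\mathbb E'_lq+O(\delta).\tag{8}$$
Take $\phi=f'_1,\dots,f'_K$ and invert $\Gamma'$. With $Q=\mathbb E[ff'^\top](\Gamma')^{-1}=O(1)$, this gives
$$\mathbb E'_lq=\sum_kQ(k,l)\,\mathbb E_kq+O(\delta).\tag{9}$$
Using $q=1$ in (9), and $q=v_k$ in (8) and (9), we obtain
$$\mathbf 1^\top Q=\mathbf 1^\top+O(\delta),\qquad a(\phi)=Qa'(\phi)+O(\delta).\tag{10}$$
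Exchanging the models gives a matrix $Q'$ with the corresponding properties. Thus $a(\phi)=QQ'a(\phi)+O(\delta)$. Taking $\phi=f_1,\dots,f_K$ and inverting $\Gamma$ yields
$$QQ'=I+O(\delta).\tag{11}$$

**Near-nonnegativity in case (i).** Let $j=\lfloor r/2\rfloor$ and $\eta=d^{-j}+\delta$. By (7) and (9),
$$0\le\mathbb E'_lv_k^{2j}=Q(k,l)\,\mathbb E_kv_k^{2j}+O(\eta).$$
Jensen's inequality gives $\mathbb E_kv_k^{2j}\ge1$. Hence $Q(k,l)\ge-C\eta$.

**Near-nonnegativity in case (ii).** Let $\eta=\delta$ and $n=|D|\ge2$. Fix $k,l$, and write $u_m=A_m^{-1}(k,Y_m)$ and $z_m=\mathbb E'_lu_m$. Apply (9) to the test $n^{-1}\sum_{m\in D}\operatorname{sign}(z_m-Q(k,l))\,u_m$. This gives
$$n^{-1}\sum_{m\in D}|z_m-Q(k,l)|=O(\delta).$$
Now consider the test
$$q=\frac1{n(n-1)}\sum_{m\ne m'\in D}u_mu_{m'}=\frac n{n-1}v_k^2-\frac1{n-1}\cdot\frac1n\sum_{m\in D}u_m^2.$$
The annotators in $D$ are honest in both models. Hence $\mathbb E_iq=\mathbb I[i=k]$, while $\mathbb E'_lq$ is the average of $z_mz_{m'}$, which is $Q(k,l)^2+O(\delta)$. By (9), $Q(k,l)=Q(k,l)^2+O(\delta)\ge-C\eta$.

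**Closeness to a permutation.** In both cases the same lower bound holds for $Q'$. Lemma 2 gives $|\det Q'|\le1+C\eta$, so $|\det Q|\ge1-C\eta$ by (11). Lemma 2 then shows that $Q$ is within $O(\eta)$ of a permutation matrix. After relabeling the classes of $\theta'$,
$$Q=I+O(\eta),\qquad Q'=I+O(\eta).\tag{12}$$

**Improvement for odd $r$.** In case (i) with $r=2j+1$, we claim that $Q=I+O(\rho_r(d)+\delta)$. This follows from (12) if $\delta\ge d^{-j}$, so assume $\delta<d^{-j}$.

Apply (9) and its counterpart for $Q'$ to $2j$th powers, and use (7) and (12). Each vote is then seen to concentrate in the *other* model:
$$\mathbb E'_i\big(v_k-\mathbb I[i=k]\big)^{2j}=O(d^{-j}),\qquad\mathbb E_i\big(v'_k-\mathbb I[i=k]\big)^{2j}=O(d^{-j}).\tag{13}$$
Take the test $q=v_k^{\,j}(v'_k)^{j+1}$. By (7), (13) and boundedness, $\mathbb E_kq=1+O(d^{-1/2})\ge1/2$.

Let $i\ne k$. By Cauchy–Schwarz,
$$|\mathbb E'_iq|\le\big(\mathbb E'_iv_k^{2j}\big)^{1/2}\big(\mathbb E'_i(v'_k)^{2j+2}\big)^{1/2}=O(d^{-r/2}).$$
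If $j\ge2$, Hölder's inequality with $p=2j/(j-1)$ gives
$$|\mathbb E_iq|\le\big(\mathbb E_i|v_k|^{jp}\big)^{1/p}\big(\mathbb E_i(v'_k)^{2j}\big)^{(j+1)/(2j)}=O(d^{-r/2}).$$
If $j=1$, choose $t=C\sqrt{\log(ed)/d}$ so that the tail bound in (7) is at most $d^{-2}$. Then
$$|\mathbb E_iq|\le t\,\mathbb E_i(v'_k)^2+O(d^{-2})=O(\rho_3(d)).$$
Substituting these bounds in (9) for $l\ne k$ gives $Q(k,l)=O(\rho_r(d)+\delta)$. The column sums in (10) control the diagonal, which proves the claim.

**Putting Together.** Let $\eta_*=\rho_r(d)+\delta$ in case (i), and $\eta_*=\delta$ in case (ii). We have shown that $a(\phi)=a'(\phi)+O(\eta_*)$. Take $\phi=\operatorname{sign}(f_k-f'_k)$. Since $\phi f'_k\in\Phi$,
$$\mathbb E|f_k-f'_k|=a_k(\phi)-\mathbb E[\phi f'_k]=a_k(\phi)-a'_k(\phi)+O(\Delta)=O(\eta_*).$$
Consequently $\Gamma'=\mathbb E[f'f'^\top]+O(\Delta)=\Gamma+O(\eta_*)$.

Finally, choosing the entries of a vote to be suitable signs shows that
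$$\frac1M\sum_m\big\|\mathbb E[e_{Y_m}f'^\top]-\mathbb E'[e_{Y_m}f'^\top]\big\|_1\le K\Delta.$$
The first expectation equals $A_m\Gamma+O(\eta_*)$, and the second equals $A'_m\Gamma+O(\eta_*)$. Inverting $\Gamma$ gives $M^{-1}\sum_m\|A_m-A'_m\|_1=O(\eta_*)$. ∎

## D Proof of Theorem 2

**Upper bound.** The Rademacher complexity of a class is $\mathbb E\sup_\psi|N^{-1}\sum_n\sigma_n\psi_n|$, where $\psi_n$ is the value of $\psi$ on item $n$ and the $\sigma_n$ are independent uniform signs. We use two facts.

- The class of all $[-1,1]$-valued functions on a set of size $n_0$ has complexity at most $\sqrt{n_0/N}$. This follows from Cauchy–Schwarz.
- The products of two $[-1,1]$-valued classes have complexity at most $C$ times the sum of the two complexities. This follows from $st=((s+t)^2-(s-t)^2)/4$ and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12).

By symmetrization, the statistics (4) satisfy
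$$\mathbb E\sup_T|P_NT-\mathbb E_\theta T|\le C\big(\mathfrak R_N+\sqrt{M/N}\big).$$
Choose $\widehat\theta\in\mathcal M(h,b)$, with predictor in $\mathcal F$, to minimize $\sup_T|P_NT-\mathbb E_{\widehat\theta}T|$ to within $1/N$. Then
$$\Delta(\theta,\widehat\theta)\le2\sup_T|P_NT-\mathbb E_\theta T|+1/N.$$
Apply Proposition 1(i) if $\alpha\le1/2$, and Proposition 1(ii) otherwise. In either case $d\asymp M$, which proves (a). The upper bound in (b) follows because $\mathfrak R_N\le\sqrt{V/N}$ and the error is $O(1)$.

**Lower bound.** For a fixed law of $x$, the error satisfies the triangle inequality. The pair in Sec. B.2 therefore gives the lower bound $c\rho$.

For the remaining terms, let $0<t\le1/8$. Consider two families indexed by $\sigma\in\{\pm1\}^n$.

- Let $n=M$, and let $x=y$ be uniform on $[K]$. The annotators are independent, with $A_m=J_{3/4+t\sigma_m}$.
- Let $n=\lfloor V/K\rfloor$, and let $x=(k,i)$ be uniform on $[K]\times[n]$. Set $f(k,i)=J_{3/4+t\sigma_i}(:,k)$. All annotators report $y$.

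Both families lie in $\mathcal M(h,b)$ by (5). Within either family, two sample laws have Kullback–Leibler divergence at most $CNt^2$. Sign vectors at Hamming distance at least $n/8$ give models at error at least $ct$: the identity permutation incurs at least $ct$, and every other permutation incurs a constant.

The Varshamov–Gilbert bound supplies at least $\max\{2,2^{n/8}\}$ such vectors. Take $t=c\min\{1,\sqrt{n/N}\}$. Fano's inequality, or the two-point bound when $n$ is bounded, gives risk at least $ct$ (Tsybakov, 2009, Chapter 2). The largest of the three lower bounds has the order claimed in (b). ∎

## E Proof of Theorem 3

Let $\|R\|_\square=\max\sigma^\top R\sigma'$, over vectors with entries in $[-1,1]$. Grothendieck's inequality gives $\|R\|_\square\le\|R\|_G\le2\|R\|_\square$ (see Alon & Naor, 2006). Expectations below are over a fresh item, with fitted quantities held fixed.

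**A uniform deviation bound.** Multiply the statistics (4) by arbitrary factors $\sigma(\omega_{1:j})\,\sigma'(\omega_{j+1:2j})$ with $|\sigma|,|\sigma'|\le1$. Since $|\mathcal G|\le C|\mathcal F|^2$, we have $\mathfrak R_N\le C\sqrt{(1+\log|\mathcal F|)/N}$. By the two facts in Sec. D, the enlarged class has complexity $O(\varepsilon)$.

McDiarmid's inequality shows that, with probability at least $1-e^{-M}$, every empirical mean in this class is within $O(\varepsilon)$ of its expectation. We work on this event. Because it is uniform, it covers the data-dependent functions $U_{k,\mathbf m}$, whose factors are bounded by $2/\gamma$.

In particular, $\widehat\Gamma_g=\mathbb E[gg^\top]+O(\varepsilon)$, so $\widetilde f$ is kept. Choosing $u_1$ to consist of signs, as at the end of Sec. C, gives for every kept $g$ and every $\Pi$
$$\frac1M\sum_m\|\widehat A^g_m-A_m\Pi\|_1\le C\big(\varepsilon+\mathbb E\|g-\Pi^\top f\|_1\big).\tag{14}$$

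**Feasibility.** Take $g=\widetilde f$, and let $X$ be the indicator of $H^{2j}$, which is a witness. By (14) and nearest-point rounding,
$$M^{-1}\sum_{m\in H}\|\bar A_m-A_m\|_1=O(\varepsilon).$$
For $\sigma,\sigma'$ with entries in $[-1,1]$, the deviation bound gives
$$\big|\sigma^\top(X\circ R^g_{k,\phi})\sigma'\big|\le\sum_l\Big|M^{-2j}\sum_{\mathbf m\in H^{2j}}(\sigma\sigma'^\top)(\mathbf m)\big(\mathbb E_lU_{k,\mathbf m}-p_{kl}(\mathbf m)\big)\Big|+C\varepsilon.\tag{15}$$
Both means in the inner parentheses are taken under product laws, so they differ by at most $C\sum_i\|\bar A_{m_i}-A_{m_i}\|_1$. Hence (15) is $O(\varepsilon)$. For large $C_0$, the pair $(\widetilde f,X)$ is feasible even with the threshold halved.

This is the only step that uses independence of the honest annotators. In the setting of Remark 3, their covariances add a bilinear form of size $O(LM)/M^2$ to (15). This proves that remark.

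**Every feasible predictor is nearly a noisy copy of the GTP.** Let $(g,X)$ be feasible, and put $\eta=\varepsilon+M^{-j}$. With sums over $\mathbf m\in([M]\setminus B)^{2j}$, define
$$q_k(Y)=M^{-2j}\sum_{\mathbf m}X(\mathbf m)U_{k,\mathbf m}(Y),\qquad Z_{kl}=M^{-2j}\sum_{\mathbf m}X(\mathbf m)p_{kl}(\mathbf m).$$
The function $q_k$ is a quadratic form with matrix $X\succeq0$, so $0\le q_k\le C$.

Sum the entries of $X\circ R^g_{k,\phi}$ over the same tuples. The result is $O(\varepsilon)$ by feasibility. Replacing $P_N$ by $\mathbb E$ changes it by $O(\varepsilon)$. For the first term of the residual, this holds because the deviation matrix has $\|\cdot\|_\square=O(\varepsilon)$, and the restriction of $X$ is a Gram matrix of vectors of norm at most one. For the second term it is immediate. By Assumption 4,
$$\sum_l\mathbb E[\phi f_l]\,\mathbb E_lq_k=\sum_l\mathbb E[\phi g_l]\,Z_{kl}+O(\varepsilon).$$

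An index that occurs exactly once in $\mathbf m$ contributes the factor $\mathbb I[k=l]$ to $p_{kl}(\mathbf m)$. Only $O(M^j)$ tuples have no such index. Thus $Z_{kl}=O(M^{-j})$ for $k\ne l$.

By (2), $\sum_{m\notin B}X_i(\mathbf m,m)\ge(h-b)X_{i-1}(\mathbf m)$. So the tuples in our sums carry total weight at least $(h-b)^{2j}$. All but $O(M^{2j-1})$ tuples have distinct entries, and for these $p_{kk}=1$. Hence
$$Z_{kk}\ge\big((h-b)/M\big)^{2j}-C/M\ge c.$$
With $Q(k,l)=\mathbb E_lq_k/Z_{kk}\in[0,C]$, we conclude that
$$\mathbb E[\phi g]=Q\,\mathbb E[\phi f]+O(\eta)\qquad\text{for all }\phi\in\mathcal G.\tag{16}$$

**Putting Together.** Taking $\phi=\widetilde f_1,\dots,\widetilde f_K$ in (16) gives $\mathbb E[gf^\top]=Q\Gamma+O(\eta)$. Since $\mathbf 1^\top\mathbb E[gf^\top]=\mathbf 1^\top\Gamma$, the columns of $Q$ sum to $1+O(\eta)$. Taking $\phi=g_1,\dots,g_K$ then gives
$$\mathbb E[gg^\top]=Q\Gamma Q^\top+O(\eta).$$

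If $g$ solves (3), then $\det\widehat\Gamma_g\ge\det\widehat\Gamma_{\widetilde f}\ge\det\Gamma-C\varepsilon$. As $\det\Gamma\ge\kappa^K$, this forces $|\det Q|\ge1-C\eta$. By Lemma 2, $Q=\Pi^\top+O(\eta)$ for a permutation matrix $\Pi$.

Now take $\phi=\operatorname{sign}(g_k-[\Pi^\top\widetilde f]_k)$ in (16). This gives $\mathbb E\|g-\Pi^\top f\|_1=O(\eta)$, and (14) bounds the error of the confusion matrices.

The grid has $O(\varepsilon^{-K^2})$ points, which is polynomial in $N$. For each $g$, minimizing the largest constraint value over witnesses is a semidefinite program of polynomial size, after dualizing $\|\cdot\|_G$. Solving it to accuracy $\varepsilon M^{-4j}$ takes polynomial time and changes each estimate above by $O(\varepsilon)$. ∎

## F Proof of Lemma 1

We match low-order moments by duality, a standard device in the study of limited independence (see Benjamini et al., 2012). Identify laws on the cube with their densities relative to the uniform law. For a function $G$, write $\widehat G(T)=\mathbb E[G\prod_{m\in T}z_m]$, with expectation under the uniform law. Let $H\cap H'=\{m_0\}$.

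**Prescribing moments with a bounded function.** Bonami's inequality states that $\mathbb Eq^4\le9^r(\mathbb Eq^2)^2$ for polynomials $q$ of degree at most $r$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality, it gives $(\mathbb Eq^2)^{1/2}\le3^r\,\mathbb E|q|$.

So, for any numbers $(w_T)_{|T|\le r}$, the functional $q\mapsto\sum_Tw_T\widehat q(T)$ has norm at most $3^r\|w\|_2$ with respect to $\mathbb E|q|$. By Hahn–Banach, there is a function $G$ with
$$\widehat G(T)=w_T\quad(|T|\le r),\qquad\max|G|\le3^r\|w\|_2.\tag{17}$$

**Reduction.** Suppose that $\mu_0$ is a law uniform on the coordinates $H$, that $\mu'_0$ is a law uniform on the coordinates $H'$, and that $\tau>0$ satisfies
$$\|w\|_2\le\frac{3^{-r}}4,\qquad\text{where }w_T=\tau-\tfrac12\big(\widehat\mu_0(T)-\widehat\mu'_0(T)\big).\tag{18}$$
Take $G$ from (17). Then $|G|\le1/4$ and $\tau=\widehat G(\emptyset)\le1/4$. Let $G_H=\mathbb E[G\mid z_H]$, and define
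$$\mu=\tfrac12\mu_0+\tfrac12+G-G_H,\qquad(1-\tau)\mu'=\tfrac12\mu'_0+\tfrac12-G_H.$$
Both $\mu$ and $\mu'$ are nonnegative and integrate to one.

The marginal density of $\mu$ on $H$ is $1$, which gives property 1. The marginal density of $(1-\tau)\mu'$ on $H'$ is
$$1-\mathbb E[G\mid z_{m_0}]=1-\tau-\tau z_{m_0},$$
which gives property 2. Finally, $\mu-(1-\tau)\mu'=\frac12(\mu_0-\mu'_0)+G$ has every coefficient of degree at most $r$ equal to $\tau$. So does $\tau\delta_{\mathbf 1}$, which gives property 3.

**General $r$.** Take $\mu_0=\mu'_0$ uniform. There are at most $(2h)^r$ sets $T$, so (18) holds with $\tau=3^{-r}(2h)^{-r/2}/4$. This proves the lemma for $r\ne3$, and for $r=3$ when $h$ is bounded.

**The logarithm at $r=3$.** Let $n=h-1$ be large. Write a point of the cube as $(z,z_{m_0},z')$, with $z$ indexed by $H\setminus\{m_0\}$ and $z'$ by $H'\setminus\{m_0\}$.

Choose an integer $s$, of the same parity as $n$, within one of $\sqrt{(n\log n)/2}$. By Stirling's formula, a uniform $z$ satisfies $\sum_iz_i=s$ with probability $n^{-3/4+o(1)}\ge1/n$. Conditionally on that event,
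$$\mathbb Ez_1=\lambda:=\frac sn\asymp\sqrt{\frac{\log n}n},\qquad\mathbb Ez_1z_2=\lambda_2:=\frac{s^2-n}{n(n-1)}=O\Big(\frac{\log n}n\Big).$$

Put $p=10^{-3}/n$, and define $\mu_0$ as follows. Draw $(z,z_{m_0})$ uniformly. Using an independent coin, select a subevent of $\{\sum_iz_i=s\}$ with probability $p$. On this subevent, set every coordinate of $z'$ equal to one independent random sign of mean $\lambda$. Otherwise, draw $z'$ uniformly and independently.

Let $\mu'_0$ be the image of $\mu_0$ under $(z,z_{m_0},z')\mapsto(-z',z_{m_0},-z)$. The two laws have the required uniform marginals. Set $\tau=p\lambda/2\asymp\rho_3(h)$.

Say that a set $T$ avoiding $m_0$ has type $(i,i')$ if it contains $i$ coordinates of $z$ and $i'$ coordinates of $z'$. Then $\widehat\mu'_0(i,i')=(-1)^{i+i'}\widehat\mu_0(i',i)$, and
$$\widehat\mu_0(3,0)=0,\qquad\widehat\mu_0(2,1)=p\lambda\lambda_2,\qquad\widehat\mu_0(1,2)=\widehat\mu_0(0,3)=p\lambda.$$
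Hence $w_T\in\{0,-\tau\lambda_2\}$ for every set of size three that avoids $m_0$.

At most $8n^2$ sets of size at most three remain. Every nonconstant coefficient of $\mu_0$ and $\mu'_0$ is at most $p$ in absolute value, so each remaining set has $|w_T|\le2p$. Therefore
$$\|w\|_2^2\le32n^2p^2+O(n^3\tau^2\lambda_2^2)=32\cdot10^{-6}+o(1)<108^{-2}$$
for large $n$. This is (18) with $r=3$. ∎

## G Proof of Lemma 2

Setting the negative entries of $Q$ to zero and normalizing its columns gives a column-stochastic matrix $Q_0=Q+O(\eta)$. Every column of $Q_0$ has Euclidean norm at most one. By Hadamard's inequality, for every $l$,
$$|\det Q_0|^2\le\|Q_0(:,l)\|_2^2\le\max_kQ_0(k,l)\le1.$$
This proves the first claim.

If $|\det Q|\ge1-\eta$, the same inequality shows that every column of $Q_0$ has an entry at least $1-C\eta$. Thus $Q$ is within $O(\eta)$ of a matrix whose columns are standard unit vectors. For small $\eta$ this matrix is nonsingular, so it is a permutation matrix. ∎
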